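# Tolerant Testing and Elimination for Model Selection in RL with Unknown Dimension and Unknown Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an oracle inequality for episodic reinforcement learning. The learner is given nested linear function classes of dimension $1,2,\dots$, none of which has to be correct. Let $\epsilon_d$ be the unknown distance of the environment from a linear MDP over the $d$-th class. In every MDP, our algorithm has regret at most $\min_d\{d\sqrt T+\sqrt d\,\epsilon_dT+d^9\}$, up to logarithms and powers of the horizon. The first two terms are unavoidable even when $d$ and $\epsilon_d$ are known, whereas regret balancing pays $d^2\sqrt T$ for an unknown dimension. The main tool is a tolerant test for arbitrary linear models. It separates prediction error $\rho\gamma$ from prediction error $\gamma$ with a $\rho$ fraction of the samples needed for learning, and we show that this rate is tight. The algorithm is not computationally efficient.

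## 1 Introduction

Reinforcement learning in large state spaces relies on function approximation, and the designer must decide how many features to use. Each added feature slows learning, while each omitted one may add a bias that is paid in every episode. In supervised learning this choice can be left to the data: an *oracle inequality* guarantees the best trade-off between estimation and approximation error over a list of models.

The same guarantee is harder to obtain for regret, since the data that would expose a small model must be collected with actions that this model considers poor.

For example, suppose the features are the first $d$ terms of a series expansion. No truncation is exact, and the best $d$ depends on the unknown rate at which the error decays. A method that searches for the smallest correct model has nothing to find. A method that adapts to the error of one model leaves $d$ to the designer. This paper adapts to both at once, at the optimal rate in $d$, $T$ and the error, after a polynomial burn-in.

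## 2 Related Work and our Contribution

Our starting point is Pacchiano, Dann, Gentile and Bartlett (2020), who treat the two halves of the problem separately. Their Section 6.4 adapts to an unknown error in known dimension at logarithmic cost. Their Section 6.3 adapts to the dimension $d_\star$ of an exact linear MDP, but squares the dimension dependence of the base learner.

| Result | Unknown | Regret |
|---|---|---|
| Zanette et al. (2020) | neither | $d\sqrt T+\sqrt d\,\epsilon T$ |
| Pacchiano et al. (2020), §6.4 | error | $d\sqrt T+\sqrt d\,\epsilon T$ |
| Pacchiano et al. (2020), §6.3 | dimension | $d_\star^3\sqrt T$, or $d_\star^2\sqrt T$ with optimal base learners |
| Theorem 5.1 | both | $\min_d\{d\sqrt T+\sqrt d\,\epsilon_dT\}$ |

*Table 1. Logarithms, horizon factors and terms independent of $T$ are omitted. The first two rows use the inherent Bellman error. Section 3 compares it with our $\epsilon_d$.*

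Earlier methods fall into two groups. The first combines base learners through a master algorithm, by corralling (Agarwal et al., 2017), balancing (Pacchiano et al., 2020; Cutkosky et al., 2021) or forced exploration (Lee et al., 2021). These methods lose a polynomial factor in the dimension or in $T$, and for general policy classes such a loss is necessary (Marinov and Zimmert, 2021). For linear bandits, Zhu and Nowak (2022) show that the product of the regrets in a small model and a $d$-dimensional model is $\Omega(dT)$, which leaves room for our bound. Unknown error in a fixed dimension is also handled by Foster et al. (2020) for bandits and by Vial et al. (2022) for linear MDPs.

The second group tests the models directly, under assumptions such as well-conditioned features (Foster et al., 2019) or separated classes (Ghosh et al., 2021). Our method belongs to this group and needs neither assumption. The idea that testing can be cheaper than learning, and that this helps model selection, is due to Foster et al. (2019).

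Related testing questions have been studied for particular norms. Maiti et al. (2026) estimate the optimal value of a linear bandit on the ball with $O(d/\gamma^2)$ samples, and Meisami (2026) shows that the cube requires nearly $d^2/\gamma^2$. Canonne et al. (2022) and Kania et al. (2025) determine how testing becomes harder as the null hypothesis grows, in total variation and in $\ell_p$ norms. We need such a result for the arbitrary norm induced by a set of policies.

Our contributions are the oracle inequality (Theorem 5.1) and matching bounds for this testing problem (Theorems 6.1 and 6.3). The new ingredients are a projection lemma (Lemma 6.2) and a decomposition of the value function that avoids amplifying the approximation error twice (Section 7).

Several ingredients are borrowed. Policy elimination by experimental design follows Wagenmaker and Jamieson (2022), and estimating differences from a reference policy follows Narang et al. (2024). The exploration loop in Lemma 7.1 is a variance-aware form of OLIVE (Jiang et al., 2017) and its reward-free version (Chen et al., 2022). The multiscale sampling in case (b) of Algorithm 2 goes back to Levin (1987).

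### 2.1 Content of the paper

Sections 3 to 5 give the setting, the algorithm and its regret bound. Section 6 solves the testing problem, and Section 7 applies it to MDPs. Section 8 gives examples. The remaining proofs are in the appendix.

## 3 Setup and Assumptions

We consider an episodic MDP with horizon $H$, a measurable state space, a finite action set of any size, transition kernels $P_h$ and i.i.d. initial states. Rewards are random and lie in $[0,1/H]$, so returns lie in $[0,1]$.

A policy $\pi=(\pi_1,\dots,\pi_H)$ is a sequence of *rules*, that is, measurable maps from states to actions. Its expected return is $f(\pi)$, and $f^\star=\max_\pi f(\pi)$. We write $\mathbb E_\pi u_h$ for $\mathbb E_\pi u_h(s_h,a_h)$. With the usual value functions and $\mathrm{gap}_h=V_h^\star-Q_h^\star\ge0$,

$$f^\star-f(\pi)=\sum_h\mathbb E_\pi\,\mathrm{gap}_h.\tag{1}$$

**Models.** The learner knows linear spaces $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ of bounded measurable state-action functions, with $\dim\mathcal F_d\le d$.

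**Approximation error.** Let $\|u\|_h=\sup_\pi\mathbb E_\pi|u(s_h,a_h)|$, and define

$$\epsilon_d=\max_h\ \sup_u\ \min_{q\in\mathcal F_d,\ \|q\|_\infty\le2}\|u-q\|_h.$$

Here $u$ ranges over all $Q_h^\pi$ and, for $h<H$, over all $P_hV$ with $\|V\|_\infty\le1$. The sequence $\epsilon_d$ is nonincreasing.

A linear MDP (Jin et al., 2020) with features in $\mathcal F_d$ has $\epsilon_d=0$, and a $\zeta$-approximate one has $\epsilon_d=O(\zeta)$. The inherent Bellman error is not comparable with $\epsilon_d$. It involves fewer functions $u$, but measures their error uniformly and not on average.

**Problem statement.** The learner plays policies $\pi^1,\dots,\pi^T$ without knowing any $\epsilon_d$. Its regret is $\mathsf{Reg}(T)=\sum_t(f^\star-f(\pi^t))$. The goal is to match the guarantee of the best dimension.

**Notation.** The Euclidean norm is $|\cdot|$. Let $\lambda=\lceil C_0\ln(2HT/\delta)\rceil$ for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $\lambda$. "With high probability" means with probability at least $1-\delta/(2HT\lambda)^{10}$, which allows a union bound over all such events below.

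## 4 Tolerant Testing and Elimination

The algorithm keeps a set of $\Delta$-optimal policies and repeatedly halves $\Delta$. To do so, it must estimate all their values to accuracy of order $\Delta$.

Ignore $H$ for the moment. At level $\Delta$, only dimensions up to $D\approx\Delta\sqrt T$ matter, because for larger $d$ the regret $\Delta T$ is already below $d\sqrt T$. Learning the $D$-dimensional model would take $D^2/\Delta^2\approx T$ episodes and cost regret $\Delta T$.

Now write the target regret of a smaller model as $d\sqrt T+\sqrt d\,\epsilon_dT=\rho\Delta T$. We can afford only a $\rho$ fraction of those episodes. The small model has bias $\sqrt d\,\epsilon_d\le\rho\Delta$, and we must check that its bias is not as large as $\Delta$. We therefore need a test that tolerates relative error $\rho$ at relative cost $\rho$.

For each power of two $d$, take a $1/(48T)$-net of $\{q\in\mathcal F_d:\|q\|_\infty\le2\}$ in the supremum norm, of size at most $(200T)^d$. Let $\mathcal R_d$ be the set of greedy rules of its elements.

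> **Algorithm 1: Tolerant Testing and Elimination**
>
> Set $\Pi_h=\bigcup_{d\le T}\mathcal R_d$, and write $\Pi=\Pi_1\times\dots\times\Pi_H$. For $\Delta=1,\frac12,\frac14,\dots$:
>
> 1. Set $\gamma=\Delta/(12H)$. Let $D\ge1$ be the largest power of two not exceeding $\min\{\Delta\sqrt T/H^4,\ (T/H^{12})^{1/9}\}$.
> 2. Intersect each $\Pi_h$ with $\bigcup_{d\le D}\mathcal R_d$.
> 3. Fix $\bar\pi\in\Pi$. Compute an estimate $\hat f$ of $f-f(\bar\pi)$ on $\Pi$ as in Section 7.
> 4. For a prefix $p\in\Pi_1\times\dots\times\Pi_{h-1}$ and $\sigma\in\Pi_h$, let $\hat f(p,\sigma)$ be the maximum of $\hat f$ over completions in $\Pi$. For all $h$ at once, remove $\sigma$ if some prefix has $\hat f(p,\sigma)<\max_{\sigma'}\hat f(p,\sigma')-3\gamma$.
>
> If a step fails or would empty $\Pi$, play any policy of the current $\Pi$ from then on. Stop after $T$ episodes.

The product structure ensures that switching between active policies within an episode gives another active policy. After step 2 we have $\ln|\Pi_h|=\tilde O(D)$.

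## 5 Regret Analysis

**Theorem 5.1 (Oracle inequality).** *In every MDP, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathsf{Reg}(T)=\tilde O\Big(\min_{d\ge1}\big\{H^4d\sqrt T+H^3\sqrt d\,\epsilon_dT+H^{12}d^9\big\}\Big).$$

Up to logarithms and powers of $H$, neither of the first two terms can be improved when $d$ and $\epsilon_d$ are known. This holds already for bandits, by Dani et al. (2008) and Lattimore et al. (2020) respectively.

The proof uses two lemmas. The first bounds the cost of step 3 and is proved in Section 7.

**Lemma 5.2 (Evaluation).** *Step 3 plays only policies in $\Pi$. Suppose all of them are $\Delta$-optimal, and some power of two $d\le D$ satisfies $10^6H^3\sqrt{d\lambda}\,\epsilon_d\le\Delta$. Then, with high probability, $\hat f$ is within $\gamma$ of $f-f(\bar\pi)$ on $\Pi$, and the number of episodes used is*

$$\tilde O\Big(\frac{H^8dD}{\Delta^2}+\frac{H^{11}\sqrt d\,\epsilon_dD^2}{\Delta^3}+\frac{H^{10}D^{9/2}}{\Delta}\Big).$$

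**Lemma 5.3 (Elimination).** *Suppose $\hat f$ is within $\gamma$ of $f-f(\bar\pi)$. Suppose $\pi^\circ\in\Pi$ satisfies $\mathbb E_p\,\mathrm{gap}_h(s_h,\pi_h^\circ(s_h))\le\gamma/H$ for all $h$ and all prefixes $p$. Then $\pi^\circ$ survives step 4, and all surviving policies are $\Delta/2$-optimal.*

*Proof.* Adding a constant to $\hat f$ does not affect step 4, so assume $|\hat f-f|\le\gamma$. Let
$$G(p)=f^\star-\sum_{k<h}\mathbb E_p\,\mathrm{gap}_k,\qquad g(p,\sigma)=\mathbb E_p\,\mathrm{gap}_h(s_h,\sigma(s_h)).$$
By (1), $\hat f(p,\sigma)\le G(p)-g(p,\sigma)+\gamma$. Completing $p$ by $\pi^\circ$ gives $\hat f(p,\pi_h^\circ)\ge G(p)-2\gamma$. Hence $\pi^\circ_h$ survives, and every survivor has $g(p,\sigma)\le6\gamma$ for all $p$. By (1) again, every surviving policy is $6H\gamma$-optimal. ∎

*Proof of Theorem 5.1.* Take a minimizing $d$ and round it up to a power of two, which costs a constant factor. We may assume $T\ge H^{12}d^9$, since $\mathsf{Reg}(T)\le T$. Put
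$$\Delta_\star=\max\big\{H^4d/\sqrt T,\ 10^6H^3\sqrt{d\lambda}\,\epsilon_d\big\}.$$
Every level $\Delta\ge\Delta_\star$ has $D\ge d$.

The net for $\mathcal F_d$ contains a function within $\epsilon_d+1/(48T)$ of $Q_h^\star$ in $\|\cdot\|_h$. Let $\pi_h^\circ$ be its greedy rule. After any prefix, the expected gap of $\pi_h^\circ$ is at most $2\epsilon_d+1/(24T)$. This is at most $\gamma/H$ when $\Delta\ge\Delta_\star$.

By induction using both lemmas, each level $\Delta\ge\Delta_\star$ starts with $\pi^\circ\in\Pi$ and with all of $\Pi$ being $\Delta$-optimal. Its regret is therefore at most $\Delta$ times the bound in Lemma 5.2. By the choice of $D$, this is
$$\tilde O\big(H^4d\sqrt T+H^3\sqrt d\,\epsilon_dT\big).$$
There are $O(\lambda)$ such levels. Afterwards all of $\Pi$ is $\Delta_\star$-optimal and $\Pi$ only shrinks, so the remaining regret is at most $\Delta_\star T$. ∎

## 6 The Tolerant Evaluation Subroutine

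In this section $\Pi$ is any finite set and $F:\Pi\to[-1,1]$ is unknown. A query at $\pi$ returns an independent sample in $[-1,1]$ with mean $F(\pi)$. We are given an accuracy $\gamma\le1$ and subspaces $\mathcal V_1,\dots,\mathcal V_M$ of $\mathbb R^\Pi$, with $\dim\mathcal V_i\le k_i$ and $1\le k_i\le K$. Let
$$\alpha_i=\min_{v\in\mathcal V_i}\|F-v\|_\infty,\qquad c=2^{-8},\qquad\Lambda=C\ln(2MK/\delta),$$
where $C$ is a large absolute constant.

**Theorem 6.1.** *Suppose that, for some unknown $m$ and $\rho_\star\in(0,1]$,*
$$k_m\le\rho_\star K,\qquad\sqrt{k_m}\,\alpha_m\le c\gamma\max\{\rho_\star,K^{-1/2}\}.$$
*With probability at least $1-\delta$, Algorithm 2 returns $\hat F$ with $\|\hat F-F\|_\infty\le\gamma$ after $O(M^2\Lambda^4\rho_\star K^2/\gamma^2)$ queries.*

### 6.1 Finding a witness

To refute a model, it suffices to find a signed mixture of policies on which its error exceeds the tolerance. The next lemma finds one even when the noise is much larger than the signal.

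**Lemma 6.2 (Projection).** *Let $\mathcal K$ be a closed, convex, symmetric subset of the Euclidean unit ball. Let $a\in\mathcal K$ satisfy $\langle a,\theta\rangle\ge\beta>0$, and let $\rho\in(0,1]$. Let $Z$ be a random vector with the same law as $-Z$, and let $b$ be any random vector, possibly depending on $Z$. Let $x$ be the Euclidean projection of $\frac{8\rho}{\beta}(\theta+Z+b)$ onto $\mathcal K$. Then*

$$\Pr\Big(\langle x,\theta\rangle\ge\frac{\rho\beta}4\Big)\ge\frac12-\Pr\Big(|Z|^2>\frac{\beta^2}{16\rho}\Big)-\Pr\Big(|b|>\frac\beta8\Big).$$

*Proof.* Put $\eta=8\rho/\beta$ and $G(y)=\eta\langle Z,y\rangle-|y|^2/2$. The projection $x_0$ of $\eta Z$ maximizes $G$ on $\mathcal K$, so $G(x)\le G(x_0)-|x-x_0|^2/2$.

The point $x$ maximizes $G+\eta\langle\theta+b,\cdot\rangle$ on $\mathcal K$. Comparing it with $y=x_0+\rho(a-x_0)\in\mathcal K$ gives

$$\eta\langle\theta,x\rangle\ge\eta\langle\theta,y\rangle+\big[G(y)-G(x_0)\big]+\big[\tfrac12|x-x_0|^2-\eta\langle b,x-x_0\rangle\big]+\eta\langle b,y-x_0\rangle.$$

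The last two terms are at least $-\eta^2|b|^2/2$ and $-2\eta\rho|b|$. Since $\langle\eta Z-x_0,x_0\rangle\le\eta^2|Z|^2/4$,

$$G(y)-G(x_0)=\rho\langle\eta Z-x_0,a-x_0\rangle-\tfrac{\rho^2}2|a-x_0|^2\ge\rho\langle\eta Z-x_0,a\rangle-\tfrac{\rho\eta^2|Z|^2}4-2\rho^2.$$

Let $\Omega(Z)=\eta(1-\rho)\langle\theta,x_0\rangle+\rho\langle\eta Z-x_0,a\rangle$. When $|Z|^2\le\beta^2/(16\rho)$ and $|b|\le\beta/8$, these bounds give
$$\eta\langle\theta,x\rangle\ge\Omega(Z)+\rho^2\big(8-1-2-\tfrac12-2\big)\ge\Omega(Z)+2\rho^2.$$
By symmetry of $\mathcal K$, $x_0$ is an odd function of $Z$. So $\Omega$ is odd, and $\Omega(Z)\ge0$ with probability at least $1/2$. ∎

### 6.2 The algorithm

By Lemma C.1, a subspace $\mathcal V$ of dimension at most $k$ has a *spanner*. This consists of points $z_1,\dots,z_{2k}\in\Pi$ and functions $u_1,\dots,u_{2k}\in\mathcal V$ such that
$$|u(\pi)|\le1\ \text{ for all }\pi,\qquad v=\sum_lv(z_l)u_l\ \text{ for all }v\in\mathcal V.$$
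Fix a spanner for each $\mathcal V_i$, and let $I_iF=\sum_lF(z_l)u_l\in\mathcal V_i$. Then
$$\|F-I_iF\|_\infty\le(1+\sqrt{2k_i})\alpha_i\le3\sqrt{k_i}\,\alpha_i.\tag{2}$$

Given a budget $N$, a *fit* $\hat F_i$ is $I_iF$ with each $F(z_l)$ replaced by the average of $\lceil N/k_i\rceil$ new queries.

A *probe* $(\nu,n)$ consists of a signed measure on $\Pi$ with $\|\nu\|_1\le1$ and a sample size. To run it, draw $n$ points from $|\nu|/\|\nu\|_1$, multiply the answer at each drawn $\pi$ by $\|\nu\|_1\operatorname{sign}\nu(\pi)$, and average. The result has mean $\nu(F)=\sum_\pi\nu(\pi)F(\pi)$.

> **Algorithm 2: Tolerant Evaluation**
>
> For $\rho=2^{-\lfloor\log_2K\rfloor},\dots,\frac12,1$, set $N=\lceil C\Lambda^3\rho K^2/\gamma^2\rceil$ and $t=3c\gamma\max\{\rho,K^{-1/2}\}$. For each $i$ with $k_i\le\rho K$:
>
> 1. Collect probes from each $j\in[M]$. If $k_j>\rho K$, let $(z,u)$ be a spanner of $\mathcal V_i+\mathcal V_j$ with $p=4k_j$ points.
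>    - **(a)** If $k_j\le\rho K$, compute fits $\hat F_i$ and $\hat F_j$. Add the point mass at a maximizer of $|\hat F_i-\hat F_j|$, with $n=N$.
>    - **(b)** If $k_j>\rho K$ and $\rho\le k_j^{-1/2}$, then for $l=1,\dots,\lceil p\Lambda\rceil$ add the point mass at an independent, uniformly random spanner point, with $n=\lceil N/l\rceil$.
>    - **(c)** Otherwise, repeat $\lceil4\Lambda\rceil$ times. Compute a fit $\hat F_i$. Let $Y_l$ be the average of $\lceil N/k_j\rceil$ queries at $z_l$, minus $\hat F_i(z_l)$. Project $32\rho Y/\gamma$ onto $\mathcal K=\operatorname{conv}\{\pm u(\pi)\}$. Write the result as $\sum_\pi\nu(\pi)u(\pi)$ with $\|\nu\|_1\le1$, and add $(\nu,N)$.
> 2. Compute a new fit $\hat F_i$ and run all probes. A probe *refutes* $i$ if its result differs from $\nu(\hat F_i)$ by more than $2t+\sqrt{2\Lambda/n}$. If none does, return $\hat F_i$.
>
> If nothing has been returned, report failure.

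*Proof of Theorem 6.1.* By Hoeffding's inequality and a union bound, the following hold throughout with probability at least $1-\delta/2$:

- Every fit has $\|\hat F_i-I_iF\|_\infty\le2k_i\sqrt{\Lambda/N}\le c\gamma$.
- In step 2, every probe has $|\nu(\hat F_i-I_iF)|\le\sqrt{2\Lambda k_i/N}\le t$.
- Every probe result is within $\sqrt{2\Lambda/n}$ of $\nu(F)$.

Write $g=F-I_iF$. If $\|g\|_\infty\le t$, no probe refutes $i$. Conversely, a probe refutes $i$ whenever
$$|\nu(g)|>3t+2\sqrt{2\Lambda/n}.\tag{3}$$
For $n=N$, the right side is at most $4t$.

*Cost.* By (2), model $m$ is not refuted at the first $\rho\ge\rho_\star$. The algorithm therefore stops with $\rho\le2\rho_\star$. Each pair $(i,j)$ uses $O(\Lambda N)$ queries at each $\rho$, which gives the stated total.

*Accuracy.* It suffices to show that if $\|g\|_\infty>\gamma/2$, then a probe from $j=m$ satisfies (3), except with probability $e^{-\Lambda}$.

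In case (a), $\hat F_m-\hat F_i$ is within $5c\gamma$ of $g$. The chosen point therefore has $|g|>\gamma/2-10c\gamma>4t$.

In the other cases, write $F=v+e$ with $v\in\mathcal V_m$ and $\|e\|_\infty\le c\gamma/\sqrt{k_m}$. Put $\theta_l=(v-I_iF)(z_l)$ and $e_z=(e(z_l))_l$. Then
$$g(\pi)=\langle u(\pi),\theta\rangle+e(\pi),\qquad\max_{a\in\mathcal K}\langle a,\theta\rangle\ge\frac\gamma2-c\gamma,\qquad|e_z|\le2c\gamma.$$

In case (b), it follows that $\sum_lg(z_l)^2=|\theta+e_z|^2\ge\gamma^2/8$. Terms smaller than $\gamma^2/(16p)$ contribute at most $\gamma^2/16$. Sort the values $|g(z_l)|$ as $g_1\ge g_2\ge\cdots$. Since $\sum_{r\le p}1/r\le\Lambda$, some rank $r$ satisfies
$$g_r\ge\frac\gamma{8\sqrt{k_m}},\qquad rg_r^2\ge\frac{\gamma^2}{16\Lambda}.$$
Except with probability $e^{-\Lambda}$, one of the top $r$ points is drawn at an index $l\le\lceil p\Lambda/r\rceil$. For that probe,
$$2\sqrt{2\Lambda/n}\le4\Lambda\sqrt{p/(rN)}<g_r/2,\qquad3t\le9c\gamma/\sqrt{k_m}<g_r/2.$$
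So (3) holds.

In case (c), $Y=\theta+e_z+\xi-U\xi'$. Here $\xi$ and $\xi'$ are the sampling errors at the two spanners, and the rows of $U$ have norm at most one. Each coordinate of $\xi$ and $\xi'$ averages at least $N/k_m$ independent centered variables.

Apply Lemma C.2 independently to each coordinate. This gives $\xi-U\xi'=Z+R$, where $Z$ is a centered Gaussian vector and
$$\mathbb E|Z|^2\le\frac{2pk_m}N\le\frac{8\gamma^2}{C\rho},\qquad\mathbb E|R|^2=O\Big(\frac{pk_m^2}{N^2}\Big)=O\Big(\frac{\gamma^2}{C^2}\Big).$$
The last step uses $\rho>k_m^{-1/2}$.

Now apply Lemma 6.2 with $\beta=\gamma/4$ and $b=e_z+R$. By Markov's inequality, each repetition gives $\langle x,\theta\rangle\ge\rho\gamma/16$ with probability at least $1/4$. In that event,
$$\nu(g)\ge\rho\gamma/16-\|e\|_\infty\ge15c\rho\gamma>4t.$$
All repetitions fail with probability at most $e^{-\Lambda}$. ∎

### 6.3 The rate is tight

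Section 4 called for a cost linear in $\rho$. The next theorem shows that no better dependence is possible.

**Theorem 6.3.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $\gamma\le1/32$, $\ell=\ln(K/\gamma)$ and $C_1\sqrt{\ell/K}\le\rho\le1$. There are a finite set $\Pi$, a subspace $\mathcal V$ of dimension at most $K$, and a noise law for which no procedure does both of the following:*

1. *It accepts within $c_1\rho K^2/(\ell\gamma^2)$ queries, with probability at least $0.9$, whenever $\|F\|_\infty\le\rho\gamma$.*
2. *It accepts with probability at most $0.1$ whenever $F\in\mathcal V$ and $\|F\|_\infty\ge4\gamma$.*

The proof is in Appendix B. For $\rho\le c$, Theorem 6.1 matches this bound up to logarithms: use the subspaces $\{0\}$ and $\mathcal V$, and accept if $\|\hat F\|_\infty\le2\gamma$.

## 7 Evaluating Near-Optimal Policies

We now specify step 3 of Algorithm 1 and prove Lemma 5.2. In an MDP, the subspaces that Algorithm 2 needs depend on the unknown dynamics. The following lemma, proved in Appendix A, learns them.

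Put $\Gamma_d=175H\sqrt{d\lambda}$. For $g=(g_1,\dots,g_H)$, let
$$\|g\|=\sum_h\|g_h\|_\infty,\qquad m(g)=\max_{\pi\in\Pi}\sum_h\mathbb E_\pi|g_h|.$$

**Lemma 7.1 (Weights).** *Let $d\le D$, $\kappa\in(0,1]$ and $10^{-6}/(T\lambda)\le\tau\le1$. Let $\mathcal G_h\supseteq\mathcal F_d$ be known spaces of bounded functions, of dimension at most $2d$. There is a procedure that uses $\tilde O(HD^2/(\kappa\tau))$ episodes, in batches from at most $Hd\lambda$ policies $\pi^l\in\Pi$, and returns weights $w_{l,h}(\pi)$ with $\sum_{l,h}|w_{l,h}(\pi)|\le\Gamma_d$. With high probability, the following hold.*

*(i) Let $\hat{\mathbb E}_l$ be the average over batch $l$. For all $q\in\mathcal G_h$ and $\sigma\in\Pi_h$, and for $X=q(s_h,\sigma(s_h))$ or its absolute value,*
$$|\hat{\mathbb E}_lX-\mathbb E_{\pi^l}X|\le\kappa\min\{\hat{\mathbb E}_l|X|,\mathbb E_{\pi^l}|X|\}+\tau\|q\|_\infty.\tag{4}$$

*(ii) If $\epsilon_d\le\tau$, then for all $\pi\in\Pi$ and $g\in\prod_h\mathcal G_h$,*
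$$\Big|\sum_h\mathbb E_\pi g_h-\sum_{l,h}w_{l,h}(\pi)\,\mathbb E_{\pi^l}g_h\Big|\le\Gamma_d\big(\tau\|g\|+\kappa\,m(g)\big).\tag{5}$$

Used directly, (5) gives a linear model with error of order $\sqrt d\,\epsilon_d$, and Theorem 6.1 loses another factor $\sqrt d$. To avoid this, we split the value into two parts. One has a small range, which cancels $\Gamma_d$ in (5). The other is supported on rare events, so it can be learned outright.

Throughout, $d$ is the dimension in the hypothesis of Lemma 5.2 and $\epsilon=\epsilon_d\le\Delta/2$. The procedure uses neither.

### 7.1 Splitting the value

Let $\partial_hq(s,a)=q(s,a)-q(s,\bar\pi_h(s))$ and $A_h=\partial_hQ_h^{\bar\pi}$. The performance difference identity gives $f(\pi)-f(\bar\pi)=\sum_h\mathbb E_\pi A_h$. Pointwise,
$$|A_h|\le(V_h^\star-Q_h^{\bar\pi})+(V_h^\star-V_h^{\bar\pi}).$$
Under $\pi\in\Pi$, the mean of each bracket is a sum of expected gaps of a policy that switches from $\pi$ to $\bar\pi$. That policy lies in $\Pi$, so $\mathbb E_\pi|A_h|\le2\Delta$.

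Approximating $Q_h^{\bar\pi}$ in $\mathcal F_d$ now gives $\tilde A_h\in\partial_h\mathcal F_d$ with
$$\|\tilde A_h\|_\infty\le4,\qquad\|A_h-\tilde A_h\|_h\le2\epsilon,\qquad\max_{\pi\in\Pi}\mathbb E_\pi|\tilde A_h|\le3\Delta.\tag{6}$$

**Lemma 7.2.** *Using $\tilde O(H^2D^{5/2}/\Delta)$ episodes, we can compute $\{0,1\}$-valued functions $\omega_h$ such that, with high probability,*
$$\|\omega_h\tilde A_h\|_\infty\le1/\Gamma_D,\qquad\max_{\pi\in\Pi}\mathbb E_\pi[1-\omega_h]\le73D\Gamma_D^2\Delta.$$

*Proof.* Run Lemma 7.1 in dimension $D$, with $\mathcal G_h=\mathcal F_D+\partial_h\mathcal F_D$, $\tau=\Delta\ge\epsilon_D$ and $\kappa=1/(2\Gamma_D)$. Define
$$\mathcal C_h=\big\{u\in\partial_h\mathcal F_D:\ \|u\|_\infty\le4,\ \ \hat{\mathbb E}_l|u(s_h,\sigma(s_h))|\le10\Delta\ \text{ for all }l\text{ and }\sigma\in\Pi_h\big\}.$$
By (4) and (6), $\tilde A_h\in\mathcal C_h$. Let $\omega_h$ be the indicator of the set where $\sup_{u\in\mathcal C_h}|u|\le1/\Gamma_D$. This gives the first claim.

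Fix $u\in\mathcal C_h$ and $\sigma\in\Pi_h$. Put $V(s)=|u(s,\sigma(s))|$ and $\bar V=\max_{\pi\in\Pi}\mathbb E_\pi V(s_h)$. By (4), $\mathbb E_{\pi^l}V(s_h)\le24\Delta$ for all $l$. For $h=1$ this already bounds $\bar V$.

For $h>1$, let $g_{h-1}\in\mathcal F_D$ approximate $P_{h-1}V$ within $4\Delta$ in $\|\cdot\|_{h-1}$, with $\|g_{h-1}\|_\infty\le8$. Set the other components of $g$ to zero. Then (5) gives
$$\bar V\le4\Delta+28\Gamma_D\Delta+8\Gamma_D\Delta+(\bar V+4\Delta)/2.$$
In both cases $\bar V\le73\Gamma_D\Delta$.

Choose a basis of the span of the compact set $\mathcal C_h$ from among its elements, with maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every element of $\mathcal C_h$ has coefficients in $[-1,1]$ in this basis. Hence $\sup_{u\in\mathcal C_h}|u|$ has mean at most $73D\Gamma_D\Delta$ under every $\pi\in\Pi$. Markov's inequality gives the second claim. ∎

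We can now write $f-f(\bar\pi)=f_{\rm bulk}+f_{\rm tail}$, where
$$f_{\rm bulk}(\pi)=\sum_h\mathbb E_\pi[\omega_hA_h],\qquad f_{\rm tail}(\pi)=\sum_h\mathbb E_\pi[(1-\omega_h)A_h].$$

Both parts can be sampled. Let $\omega$ be $\omega_h$ or $1-\omega_h$. Play $(\pi_{\le h},\bar\pi_{>h})$ and $(\pi_{<h},\bar\pi_{\ge h})$ once each. Multiply each return by $\omega(s_h,\pi_h(s_h))$ from its own episode, and subtract the second from the first.

The result lies in $[-1,1]$. It has mean $\mathbb E_\pi[\omega A_h]$ and second moment at most $2\mathbb E_\pi\omega$. Drawing $h$ uniformly gives a query for $f_{\rm bulk}/H$ or $f_{\rm tail}/H$.

### 7.2 Learning the tail

For each power of two $d'\le D$, run Lemma 7.1 with
$$\mathcal G_h=\mathcal F_{d'}+(1-\omega_h)\partial_h\mathcal F_{d'},\qquad\tau=\frac\gamma{120H\Gamma_{d'}},\qquad\kappa=\frac\tau\Delta.$$
Estimate each $\mathbb E_{\pi^l}[(1-\omega_h)A_h]$ to accuracy $\tau$. By Lemma 7.2 and Bernstein's inequality, $\tilde O(D\Gamma_D^2\Delta/\tau^2)$ episodes per pair $(l,h)$ suffice. Combining these estimates with the weights gives a candidate for $f_{\rm tail}$. All this takes $\tilde O(H^{10}D^4/\Delta)$ episodes.

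For $d'=d$, the hypothesis of Lemma 5.2 gives $\epsilon\le\tau$. Apply (5) to $g_h=(1-\omega_h)\tilde A_h$ and use (6). This candidate has uniform error at most
$$2H\epsilon+7H\Gamma_d\tau+\Gamma_d(2\epsilon+\tau)\le\gamma/10.$$

We select a candidate by minimum distance (Devroye and Lugosi, 2001). For each pair of candidates, take a policy where they differ most, and estimate $f_{\rm tail}$ there to accuracy $\gamma/10$. This uses $\tilde O(H^4/\Delta^2)$ episodes. Choose the candidate whose largest discrepancy from these estimates is smallest.

Both the chosen candidate and the candidate for $d$ have discrepancy at most $\gamma/5$. They therefore differ by at most $2\gamma/5$ everywhere, so the chosen one has error at most $\gamma/2$.

### 7.3 Testing the bulk

Set $F=f_{\rm bulk}/H$, $\gamma'=\gamma/(2H)$, $K=H^2D\lambda$ and $\tau_0=c\gamma'/(12K)$. For each power of two $d'\le D$ and each $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}\cap(0,1]$, run Lemma 7.1 with
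$$\mathcal G_h=\mathcal F_{d'}+\omega_h\partial_h\mathcal F_{d'},\qquad\kappa=\frac{\tau_0}{\Gamma_D\Delta}.$$
These $O(\lambda^2)$ runs use $\tilde O(H^{10}D^{9/2}/\Delta)$ episodes. The functions $w_{l,h}(\cdot)$ of each run span a subspace of $\mathbb R^\Pi$ of dimension at most $k=H^2d'\lambda$. Run Algorithm 2 on $F$ with these subspaces and accuracy $\gamma'$.

Consider $d'=d$ and the smallest $\tau\ge\epsilon$ in the grid. For $g_h=\omega_h\tilde A_h$ we have $\|g\|\le H/\Gamma_D$ and $m(g)\le3H\Delta$. By (5) and (6), the distance from $F$ to this subspace is
$$\alpha\le2\epsilon+\tau+3\tau_0\le12\max\{\epsilon,\tau_0\}.$$
Theorem 6.1 therefore applies with
$$\rho_\star=\max\Big\{\frac dD,\ \frac{12H\sqrt{d\lambda}\,\epsilon}{c\gamma'}\Big\}\le1.$$
It yields $f_{\rm bulk}$ to accuracy $\gamma/2$, using
$$\tilde O\Big(\frac{\rho_\star K^2}{\gamma'^2}\Big)=\tilde O\Big(\frac{H^8dD}{\Delta^2}+\frac{H^{11}\sqrt d\,\epsilon D^2}{\Delta^3}\Big)$$
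episodes. Let $\hat f$ be the sum of the bulk and tail estimates. Adding the errors and the costs proves Lemma 5.2. ∎

## 8 Example Applications

In this section we omit logarithms and powers of $H$.

### 8.1 Linear MDPs with nested model classes

Suppose the MDP is $\zeta$-approximately linear in the first $d_\star$ features, with both $\zeta$ and $d_\star$ unknown. The regret is at most $d_\star\sqrt T+\sqrt{d_\star}\,\zeta T+d_\star^9$. No bound on feature or parameter norms is needed, and the learner needs only the total reward of each episode.

### 8.2 Series expansions with an unknown rate of decay

Suppose $\epsilon_d=O(d^{-s})$ for an unknown $s\ge15/2$. Taking $d\approx T^{1/(2s+1)}$ in Theorem 5.1 gives regret $T^{\frac12+\frac1{2s+1}}$, and the burn-in is of no larger order. An estimation term $d^2\sqrt T$ would give only $T^{\frac12+\frac2{2s+3}}$.

### 8.3 Representations that are not nested

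Given arbitrary spaces with dimensions $d_1\le d_2\le\cdots$ and errors $\zeta_1,\zeta_2,\dots$, use their partial sums as the nested family. The regret is at most
$$\min_m\big\{md_m\sqrt T+\sqrt{md_m}\,\zeta_mT+(md_m)^9\big\}.$$

## 9 Conclusions

A learner can match the best trade-off between dimension and approximation error in linear MDPs without knowing either. This is possible because the cost of testing grows only linearly with the tolerated error.

Our algorithm enumerates exponentially many policies, and we have not optimized the burn-in or the powers of $H$. The proof does not cover adversarial initial states or error measured by the inherent Bellman error.

## Appendix A Proof of Lemma 7.1

**Concentration.** Each batch has $n=\tilde O(D/(\kappa\tau))$ episodes. For $\|q\|_\infty\le1$ we have $\operatorname{Var}X\le\mathbb E|X|$. Apply Bernstein's inequality, with a union bound over $\Pi_h$ and a $\tau/10$-net of the unit ball of $\mathcal G_h$. By homogeneity, for all $q$,
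$$|\hat{\mathbb E}_lX-\mathbb E_{\pi^l}X|\le\tfrac\kappa2\mathbb E_{\pi^l}|X|+\tfrac\tau2\|q\|_\infty.$$
Applied to $|X|$, this gives $\mathbb E_{\pi^l}|X|\le2\hat{\mathbb E}_l|X|+\tau\|q\|_\infty$. Together these prove (4).

**The procedure.** For $\pi\in\Pi$ and $q\in\prod_h\mathcal G_h$, put $v_h(s)=q_h(s,\pi_h(s))$ and $v_{H+1}=0$. Using the batches collected so far, define two seminorms of $q$:
$$B_\pi(q)=\max_{l,h}\big|\hat{\mathbb E}_l[q_h(s_h,a_h)-v_{h+1}(s_{h+1})]\big|,$$
$$R(q)=\kappa\max_{l,h,\,\sigma\in\Pi_h}\hat{\mathbb E}_l|q_h(s_h,\sigma(s_h))|+\tau\max_h\|q_h\|_\infty.$$
By (4), each batch average of $q_h$ or $v_h$ is within $R(q)$ of its mean.

Let $J=d\lambda$ and $\Gamma=5H\sqrt J$. Collect a first batch with any policy in $\Pi$. While some pair $(\pi,q)$ violates
$$|\hat{\mathbb E}_1v_1|\le\Gamma\big(B_\pi(q)+R(q)\big),\tag{7}$$
collect a new batch with $\pi$. If a violation remains after $HJ$ batches, return zero weights.

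**Termination when $\epsilon_d\le\tau$.** Scale a violating $q$ so that $B_\pi(q)+R(q)=1$. Then $\|q_h\|_\infty\le1/\tau$ and $|\mathbb Ev_1|>\Gamma-1$. Every earlier batch satisfies $|\mathbb E_{\pi^l}[q_h-P_hv_{h+1}]|\le2$.

Since $\mathbb Ev_1=\sum_h\mathbb E_\pi[q_h-P_hv_{h+1}]$, some step $h$ contributes more than $(\Gamma-1)/H$ in absolute value. Charge the new batch to this $h$. Replacing $P_hv_{h+1}$ by its approximation in $\mathcal F_d$ changes each mean by at most $\epsilon_d/\tau\le1$. We obtain $y\in\mathcal G_h$ with
$$\|y\|_\infty\le3/\tau,\qquad|\mathbb E_{\pi^l}y|\le3\ \text{ for all earlier }l,\qquad|\mathbb E_\pi y|\ge3\sqrt J.$$

By John's theorem, $\mathcal G_h$ has a Euclidean norm with $\|y\|_\infty\le|y|\le\sqrt{2d}\,\|y\|_\infty$. Represent the functional $\mathbb E_\pi$ by a vector $x_\pi$, so that $|x_\pi|\le1$. Let
$$\Sigma=\frac{\tau^2}{2d}I+\sum x_{\pi^l}x_{\pi^l}^\top,$$
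summed over earlier batches charged to $h$. If there are fewer than $J$ of them, then $y^\top\Sigma y\le9J$. By Cauchy–Schwarz, $x_\pi^\top\Sigma^{-1}x_\pi\ge1$, so the new batch at least doubles $\det\Sigma$.

Thus $J$ charges to $h$ would imply $2^J\le(1+2dJ/\tau^2)^{2d}$, which is false by the choice of $\lambda$. The loop therefore ends with (7) holding for all $(\pi,q)$.

**The weights.** Fix $\pi$. By Hahn–Banach, a linear functional bounded by a sum of two seminorms splits into two functionals, each bounded by one of them. A functional bounded by $\Gamma B_\pi$ is a combination of the functionals defining $B_\pi$, with coefficients of $\ell_1$ norm at most $\Gamma$. So (7) gives weights with $\sum_{l,h}|w_{l,h}(\pi)|\le\Gamma$ such that, for all $q$,
$$\Big|\hat{\mathbb E}_1v_1-\sum_{l,h}w_{l,h}(\pi)\,\hat{\mathbb E}_l[q_h-v_{h+1}]\Big|\le\Gamma R(q).\tag{8}$$

Given $g$, let $U_h(s)=\mathbb E_\pi[\sum_{k\ge h}g_k\mid s_h=s]$ and $\xi=\tau\|g\|+\kappa\,m(g)$. Let $q_h$ be $g_h$ plus the approximation of $P_hU_{h+1}$ in $\mathcal F_d$. Then
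$$\|q_h\|_\infty\le3\|g\|,\qquad\|q_h-g_h-P_hU_{h+1}\|_h\le\tau\|g\|.$$
Following $\pi^l$, then $\sigma$, then $\pi$ is a policy in $\Pi$. Hence $\mathbb E_{\pi^l}|q_h(s_h,\sigma(s_h))|\le m(g)+\tau\|g\|$, and (4) gives $R(q)\le8\xi$.

It follows that $\hat{\mathbb E}_1v_1$ is within $9\xi$ of $\sum_h\mathbb E_\pi g_h$, and each $\hat{\mathbb E}_l[q_h-v_{h+1}]$ is within $18\xi$ of $\mathbb E_{\pi^l}g_h$. By (8), the left side of (5) is at most $35\Gamma\xi=\Gamma_d\xi$. ∎

## Appendix B Proof of Theorem 6.3

**Construction.** Set
$$k=\frac{\rho K}{4000},\qquad\sigma^2=\frac1{40\ell},\qquad N=\Big\lfloor\frac{kK\sigma^2}{128\gamma^2}\Big\rfloor.$$
Then $N\le e^{2\ell}$ and $k\ge C_1^2\ell/4000$. The noise is $\mathcal N(0,\sigma^2)$ clipped to $[-\frac12,\frac12]$. Clipping occurs within $N$ queries with probability below $0.01$, so we analyze unclipped noise.

Let $\Pi$ consist of $m=\lceil e^{50k}\rceil$ independent draws from $\mu=\mathcal N(0,I/K)$ on $\mathbb R^K$, with empirical measure $\hat\mu$. Let $\mathcal V$ consist of the functions $F_\theta(a)=8\gamma\langle a,\theta\rangle$.

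We use the standard VC inequalities (Boucheron et al., 2005). For a class of VC dimension $V$, with probability at least $0.9$, all its sets satisfy both
$$|\hat\mu(E)-\mu(E)|=O(\sqrt{V/m}),\qquad\hat\mu(E)\le2\mu(E)+O(V\ln m/m).$$
Call a set *quadratic* if it is a superlevel set of a polynomial of degree at most two. Together with chi-square tail bounds, these inequalities let us fix $\Pi$ so that:

- (P1) Every $a\in\Pi$ has $\frac12\le|a|^2\le2$.
- (P2) Every quadratic set of $\mu$-measure at most $1/m$ contains $O(K^3)$ points of $\Pi$.
- (P3) Every intersection $E$ of a quadratic set with $2N$ halfspaces has $|\hat\mu(E)-\mu(E)|\le e^{O(\ell)-25k}$.

Fix a procedure, and let $a_1,\dots,a_N$ be its queries, padded arbitrarily if it stops early. Let $\mathcal E$ be the event that $|\langle a_t,\theta\rangle|\le\rho/8$ for all $t$.

**A Gaussian parameter.** First draw $\theta\sim\mu$. After $t$ answers, the posterior is Gaussian with mean $\theta_t$ and covariance $(I+W_t)^{-1}/K$, where
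$$W_t=\frac{64\gamma^2}{\sigma^2K}\sum_{r\le t}a_ra_r^\top,\qquad\operatorname{tr}W_t\le k.$$
The matrices $M_t=I-(I+W_t)^{-1}$ increase with $t$, satisfy $0\preceq M_t\preceq I$, and have trace at most $k$.

For any fixed matrix $M$ with these bounds, the chi-square tail bound gives $\mu\{x:x^\top Mx>120k/K\}\le e^{-51k}$. By (P2), only $O(K^3)$ points of $\Pi$ have $a^\top M_Na>120k/K$.

Each $\langle a,\theta_t\rangle$ is a martingale with conditionally Gaussian increments and predictable variation $a^\top M_ta/K$. Except with probability $2me^{-60k}$, every $a\in\Pi$ therefore satisfies $|\langle a,\theta_t\rangle|\le120k/K$ for as long as $a^\top M_ta\le120k/K$.

Flag $a$ at the first $t$ for which $a=a_t$ or $a^\top M_ta>120k/K$. This is decided before the $t$-th answer. At that moment, $\langle a,\theta-\theta_{t-1}\rangle$ is conditionally a centered Gaussian of variance at most $2/K$. At most $N+O(K^3)$ points are flagged. So with probability at least $0.98$, all of them satisfy
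$$|\langle a,\theta\rangle|\le120k/K+O(\sqrt{\ell/K})\le\rho/8.$$
Every query is flagged, so $\Pr(\mathcal E)\ge0.98$.

**A parameter from $\Pi$.** Let $L$ be the density of the final posterior with respect to $\mu$. Its superlevel sets are quadratic. We have $\mathbb E\ln L(\theta)=\frac12\mathbb E\ln\det(I+W_N)\le k/2$, and the negative part of $\ln L(\theta)$ has mean at most one. Markov's inequality gives $\Pr(L(\theta)>e^{20k})\le0.05$.

Now draw $\theta\sim\hat\mu$. By Bayes' rule, $\mathcal E$ has probability $\mathbb E\,\hat\mu(L\mathbf 1_{\mathcal E})$, where the expectation is over transcripts generated with $\theta\sim\mu$. Integrating (P3) over the levels of $L$ up to $e^{20k}$ gives
$$\mathbb E\,\hat\mu(L\mathbf 1_{\mathcal E})\ge\mathbb E\,\mu\big(\min\{L,e^{20k}\}\mathbf 1_{\mathcal E}\big)-e^{O(\ell)-5k}\ge0.93-e^{O(\ell)-5k}\ge0.9.$$

Hence some $\theta\in\Pi$ has $\Pr(\mathcal E)\ge0.9$. By (P1), $4\gamma\le\|F_\theta\|_\infty\le\frac12$. On $\mathcal E$, the first $N$ answers under $F_\theta$ coincide with those under its truncation to $[-\rho\gamma,\rho\gamma]$. The probabilities of accepting these two functions within $N$ queries thus differ by at most $0.11$, which contradicts the two requirements. ∎

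## Appendix C Ancillary Technical Lemmas

**Lemma C.1 (Volumetric spanners; Hazan and Karnin, 2016; Bhaskara et al., 2023).** *For finite $\Pi$, every subspace of $\mathbb R^\Pi$ of dimension $r\le k$ has a spanner with $2k$ points, repetitions allowed.*

*Proof.* The case $r=0$ is trivial. Otherwise, let $x(\pi)\in\mathbb R^r$ list the values of a basis. Choose $z_1,\dots,z_{2k}$ to maximize $\det G$, where $G=\sum_lx(z_l)x(z_l)^\top$. Put $u_l(\pi)=x(\pi)^\top G^{-1}x(z_l)$. These functions reproduce the subspace, and $b(\pi):=|u(\pi)|^2=x(\pi)^\top G^{-1}x(\pi)$.

Replacing $z_l$ by $\pi$ multiplies $\det G$ by $(1-b(z_l))(1+b(\pi))+u_l(\pi)^2$, which is at most one. Summing over $l$ gives $(2k-r)(1+b(\pi))+b(\pi)\le2k$. Hence $b(\pi)\le1$. ∎

**Lemma C.2 (Gaussian coupling; Rio, 2009; Bobkov, 2018).** *Let $X_1,\dots,X_n$ be independent and centered, with $v=\sum_i\mathbb EX_i^2>0$. There is a coupling with $G\sim\mathcal N(0,v)$ such that*
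$$\mathbb E\Big(\sum_iX_i-G\Big)^2\le\frac{C_2}v\sum_i\mathbb EX_i^4,$$
*where $C_2$ is an absolute constant. If $|X_i|\le2$, the right side is at most $4C_2$. When $v=0$, this last bound holds with $G=0$.*
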